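# Sums and partial inverses of subdifferentials for approximating monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Hilbert spaces in which every maximally monotone operator is a limit of operators built from convex subdifferentials by finitely many sums and partial inverses. This happens if and only if the dimension is at most two or infinite. In each finite dimension $n\ge3$ the operators so obtained are nowhere dense, and we exhibit a monotone set of $8n-5$ points which their graphs cannot approach. One additional variable removes the obstruction: any $m$ monotonically related points are interpolated by an explicit chain of $m$ partial sums in dimension $n+1$. Applications to composite representations and to zero-sum games are given.

## 1. Introduction

We ask how much of monotone operator theory can be reached from convex functions by two operations, the sum and Spingarn's partial inverse $A\mapsto A_V$ [16]. Briceño-Arias [4] uses these operations to solve inclusions of the form $0\in Ax+Bx+N_Vx$, and combines them into the *partial sum*
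$$A\,\square_U B=(A_U+B_U)_U,$$
whose further study he leaves for later. Its matrix precursor is the hybrid sum of network theory [7]. Starting from subdifferentials, the two operations produce the monotone matrices, the operators of convex–concave zero-sum games [13], and all series and parallel connections of these. Such connections are also studied in nonlinear circuit theory [5, 6]. Do they approximate every maximally monotone operator?

When only sums are allowed, the classical result is Asplund's decomposition into a subdifferential and an acyclic remainder [1, 2]; Shugart [15] recently showed that acyclic operators are not stable under addition. These works concern exact decompositions, without partial inverses. When auxiliary variables are allowed, every maximally monotone operator on $\mathcal H$ is represented by a saddle function [10], or by a selfdual convex function [9], on $\mathcal H\times\mathcal H$. This doubles the dimension. Universal approximation theorems for maximally monotone operators and for nonexpansive maps, with other building blocks, appear in [8, 12].

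To our knowledge, arbitrarily nested sums and partial inverses have not been examined. The difficulty is that an operator with no useful summand may acquire one after a partial inversion, and that small errors may accumulate over a long expression.

We answer the question in every dimension. Density holds in the plane and in infinite dimension, where normal cones to polyhedra already suffice. It fails in every finite dimension $n\ge3$, even if all 3-cyclically monotone operators, affine compositions and intermediate limits are admitted. We also show that approximation needs only one auxiliary variable, instead of the $n$ used by the representations above. For $n\ge 3$ this is optimal.

Section 2 contains the notation and two elementary facts. Section 3 states and proves the characterization, and Section 4 gives the applications.

## 2. Notation and Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $P_V$ for the projection onto a closed subspace $V$, $N_C$ for the normal cone to a closed convex set $C$, and $J_A=(\mathrm{Id}+A)^{-1}$ and $R_A=2J_A-\mathrm{Id}$. The set $\mathcal M(\mathcal H)$ of maximally monotone operators carries the topology of pointwise convergence of resolvents. In finite dimension this is graph convergence.

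For $z=(x,u)$ and $z'=(y,v)$ in $\mathcal H\times\mathcal H$, set
$$Q(z)=\langle x,u\rangle,\qquad [z,z']=\langle x,v\rangle+\langle y,u\rangle.$$
The *matrix* of a finite family $(z_\alpha)$ is $q_{\alpha\beta}=Q(z_\alpha-z_\beta)$. The family is monotone if all entries of $q$ are nonnegative. Two points are *tight* if $Q(z-z')=0$, and a *clique* is a set of pairwise tight points.

The graph of $A_V$ is the image of the graph of $A$ under the involution
$$\Sigma_V(x,u)=(P_Vx+P_{V^\perp}u,\;P_Vu+P_{V^\perp}x).$$
In particular $A_{\{0\}}=A^{-1}$. In the coordinates $p=x+u$, $r=x-u$ we have
$$4Q=\|p\|^2-\|r\|^2,\qquad \Sigma_V\colon(p,r)\mapsto\big(p,(2P_V-\mathrm{Id})r\big).\tag{2.1}$$
Thus $\Sigma_V$ preserves $Q$.

**Definition 2.1.** $\mathcal S(\mathcal H)$ is the smallest class of operators which contains the subdifferentials of proper lower semicontinuous convex functions and is stable under sums and partial inverses. $\mathcal P(\mathcal H)\subset\mathcal S(\mathcal H)$ is the class generated from normal cones to nonempty convex polyhedra by partial inverses and by sums of operators whose domains meet.

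**Proposition 2.2.** *Let $z=\sum\lambda_iz_i$ be a convex combination of the points of a clique. Then*
$$Q(y-z)=\sum\lambda_iQ(y-z_i)\qquad\text{for every }y\in\mathcal H\times\mathcal H.\tag{2.2}$$
*Consequently, a monotone set stays monotone when the convex hull of one of its cliques is adjoined.*

*Proof.* For any quadratic form, the right side of (2.2) minus the left side equals $\frac12\sum\lambda_i\lambda_jQ(z_i-z_j)$, which is zero here. The last assertion follows from (2.2), applied twice when both points lie in the hull. ∎

An operator is *piecewise polyhedral* if its graph is a finite union of convex polyhedra. The maximality of such operators is studied in [11]. We prove what we need, with no claim of novelty.

**Proposition 2.3.** *Suppose that $\dim\mathcal H<\infty$. If $A,B\in\mathcal M(\mathcal H)$ are piecewise polyhedral and their domains meet, then $A+B$ is piecewise polyhedral and maximally monotone. Hence $\mathcal P(\mathcal H)\subset\mathcal M(\mathcal H)$.*

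*Proof.* Finite unions of polyhedra are stable under products, intersections and linear images, so $A+B$ is piecewise polyhedral.

Fix $p\in\mathcal H$, $u_0\in Ax_0$ and $v_0\in Bx_0$. For $\lambda>0$, the operator $B^{-1}+\lambda\mathrm{Id}-J_A(p-\cdot)$ is maximally and strongly monotone, so it has a zero $v_\lambda$. With $x_\lambda=J_A(p-v_\lambda)$ we have
$$p-v_\lambda-x_\lambda\in Ax_\lambda,\qquad v_\lambda\in B(x_\lambda-\lambda v_\lambda).$$
Adding the two monotonicity inequalities gives
$$\lambda\langle v_\lambda,v_\lambda-v_0\rangle\le\langle x_\lambda-x_0,\,p-x_\lambda-u_0-v_0\rangle\le\tfrac14\|p-x_0-u_0-v_0\|^2.$$
Hence $\lambda v_\lambda\to0$ as $\lambda\downarrow0$. The set $\{(x-y,\,x+u+v): u\in Ax,\ v\in By\}$ is a finite union of polyhedra, so it is closed. It contains $(\lambda v_\lambda,p)$ and therefore $(0,p)$. Thus $\mathrm{Id}+A+B$ is onto, and Minty's theorem gives maximality. Finally, partial inversion preserves both properties. ∎

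## 3. Operators Generated by Sums and Partial Inverses

Our question is the following.

**Problem 3.1.** Decide whether $\mathcal S(\mathcal H)\cap\mathcal M(\mathcal H)$ is dense in $\mathcal M(\mathcal H)$.

### 3.1 Characterization

**Theorem 3.2.** *Let $\mathcal H$ be a real Hilbert space.*

1. *If $\dim\mathcal H\le2$ or $\dim\mathcal H=\infty$, every finite monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of an operator in $\mathcal P(\mathcal H)\cap\mathcal M(\mathcal H)$. In particular, this class is dense in $\mathcal M(\mathcal H)$.*
2. *If $3\le\dim\mathcal H<\infty$, then $\mathcal S(\mathcal H)\cap\mathcal M(\mathcal H)$ is nowhere dense in $\mathcal M(\mathcal H)$.*

Interpolation implies density, because a maximally monotone operator whose graph contains the points $(J_Ap_k,\,p_k-J_Ap_k)$ has the same resolvent as $A$ at each $p_k$. The next three subsections treat infinite dimension, dimension at most two, and the remaining dimensions.

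### 3.2 Interpolation with one additional variable

The construction below uses the classical lift of a quadratic space to a light cone. It inserts the points one at a time, as Brehm [3] does for piecewise isometries. After the lift, each insertion is a single partial sum.

**Theorem 3.3.** *Suppose that $\dim\mathcal H<\infty$ and let $(x_k,u_k)_{1\le k\le m}$ be a monotone family. In $\mathcal K=\mathcal H\oplus\mathbb R$ set*
$$a_k=(x_k,1),\quad b_k=(u_k,-\langle x_k,u_k\rangle),\quad U_k=\{a_k\}^\perp,\quad C_k=\{y:\langle y,a_k+b_k\rangle\le0\},$$
*and define*
$$M_0=0,\qquad M_k=M_{k-1}\,\square_{U_k}\,(N_{C_k})_{U_k}.\tag{3.1}$$
*Let $L\colon x\mapsto(x,0)$ and $e=(0,1)$. Then:*

1. *$M_m\in\mathcal P(\mathcal K)$, and $b_k\in M_ma_k$ for every $k$.*
2. *$A=L^*M_m(L\,\cdot+e)$ is maximally monotone, and $u_k\in Ax_k$ for every $k$.*

*Proof.* (1): We have $\langle a_j,b_k\rangle+\langle a_k,b_j\rangle=-\langle x_j-x_k,u_j-u_k\rangle\le0$, and $b_k\in U_k$. Also
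$$M_k=\big((M_{k-1})_{U_k}+N_{C_k}\big)_{U_k}.$$
Assume that the graph of $M_{k-1}\in\mathcal P(\mathcal K)$ contains $(0,0)$ and $(a_j,b_j)$ for $j<k$. Both summands above have $0$ in their domain, so $M_k\in\mathcal P(\mathcal K)$.

The scalar product of $a_k+b_k$ with the first component of $\Sigma_{U_k}(y,v)$ is $\langle y,b_k\rangle+\langle v,a_k\rangle$. Every point $(y,v)$ of the graph of $M_{k-1}$ for which this number is nonpositive therefore lies in the graph of $M_k$. This covers $(0,0)$ and the points $(a_j,b_j)$ with $j<k$. Finally, $a_k+b_k\in N_{C_k}0$, so the graph of $M_k$ contains $\Sigma_{U_k}(0,a_k+b_k)=(a_k,b_k)$.

(2): By Proposition 2.3, $M_m+N_{\mathcal H\times\{1\}}$ is maximally monotone. Its graph is $\{((x,1),(u,\beta)):u\in Ax,\ \beta\in\mathbb R\}$, so $A$ is maximally monotone too. The inclusions follow from (1). ∎

*Proof of Theorem 3.2 in infinite dimension.* Let $F$ be a finite-dimensional subspace containing all the data $x_k,u_k$. Choose a unit vector $e\perp F$ and construct $M_m$ on $\mathcal K=F\oplus\mathbb Re$. The graph of $M_m+N_{e+F}$ contains $(x_k+e,u_k)$, which $\Sigma_F$ sends to $(x_k,u_k+e)$. Hence the graph of
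$$B=(M_m+N_{e+F})_F+N_F\in\mathcal P(\mathcal K)$$
contains $(x_k,u_k)$.

Now take the direct sum with the zero operator on $\mathcal K^\perp$. This preserves maximality and sums, turns $N_C$ into $N_{C+\mathcal K^\perp}$, and turns partial inversion with respect to $V$ into partial inversion with respect to $V+\mathcal K^\perp$. So $B\oplus0\in\mathcal P(\mathcal H)\cap\mathcal M(\mathcal H)$. ∎

### 3.3 The plane

For an orthogonal map $O$ of $\mathbb R^2$, let $\Sigma^O\colon(p,r)\mapsto(p,Or)$. Since $O$ is a product of at most two reflections, (2.1) shows that $\Sigma^O$ is a product of at most two partial inversions.

A monotone family can be read as an infinitesimal expansive motion of the points $x_i$ with velocities $u_i$. We use ideas from that theory; in particular, the observation on crossing segments below is a version of [14, Lemma 3.2]. The additional step is to count the equations for both signs of $\det O$ together.

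Call a finite monotone set *reduced* if none of its points lies in the convex hull of a clique formed by other points of the set.

**Proposition 3.4.** *Let $Z=\{z_1,\dots,z_N\}\subset\mathbb R^2\times\mathbb R^2$ be monotone and reduced, with $N\ge3$, and suppose that $Z$ is not a clique. Then there is an orthogonal $O$ such that, writing $(x_i,u_i)=\Sigma^Oz_i$, the solutions $(v_i)\in(\mathbb R^2)^N$ of*
$$\langle x_i-x_j,v_i-v_j\rangle=0\qquad\text{for all tight pairs }z_i,z_j\tag{3.2}$$
*form a space of dimension at least five.*

*Proof.* **Step 1: a plane graph.** By Proposition 2.2, the union of the convex hulls of the cliques of $Z$ is monotone. By (2.1), the linear map $p$ is injective on this union, and we use $p$ to draw it in the plane. Since $Z$ is reduced, the points of a clique are the vertices of its hull, and the hull contains no other point of $Z$.

A *cell* is a maximal clique with at least three points. On a cell $C$, (2.1) shows that $r=R_Cp+\text{const}$ for a unique orthogonal map $R_C$. Three pairwise tight points lie in exactly one cell. If distinct cells $C,C'$ share two points, then $\det R_C=-\det R_{C'}$, since otherwise the two isometries would coincide and $C\cup C'$ would be a clique.

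Suppose that two tight segments $[z_i,z_j]$ and $[z_k,z_l]$ cross. By (2.2), a point of $Z$ which is tight with $z_i$ and $z_j$ is tight with the crossing point, and hence with $z_k$ and $z_l$. So every maximal clique containing $z_i,z_j$ also contains $z_k,z_l$.

Let $G$ be the graph on $Z$ formed by a maximal set of pairwise noncrossing tight segments. By the preceding paragraph, $G$ triangulates the hull of each cell and contains every tight pair which lies in no cell. The triangles of these triangulations are faces of $G$. Every other bounded face has at least four sides.

Let $G$ have $E$ edges, $c$ components and $t$ such triangles. Let $\ell$ be the number of sides of the unbounded face, counted with multiplicity. If $E=0$, there is no equation and the dimension is $2N\ge6$. Assume that $E\ge1$. Euler's formula gives
$$2E\ge4(E-N+c)-t+\ell.$$
If $c=1$, then $\ell\ge4$, because otherwise $G$ would be a single edge or triangle and $Z$ would be a clique. So $4c+\ell\ge8$ in all cases, and
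$$2E-t\le4N-8.\tag{3.3}$$

**Step 2: the rank of (3.2).** Fix $O$. On a cell $C$ we have $x=\frac12(\mathrm{Id}+OR_C)p+\text{const}$.

If $\det(OR_C)=1$, the linear part is zero or invertible. In the first case the equations in $C$ are trivial. In the second they follow from the equations of the edges of $G$, because a triangulated polygon is infinitesimally rigid.

If $\det(OR_C)=-1$, the linear part has rank one, and we call $C$ *flat*. The points $x_i$ of $C$ then lie on a line, with direction $d$ say, and each triangle has at least two sides with $x_i\ne x_j$. The edge equations therefore say exactly that $\langle d,v_i\rangle$ is constant on $C$, and they again imply all the equations in $C$. If $C$ has $k$ points, its $2k-3$ edge equations have rank $k-1$. The loss $k-2$ equals its number of triangles.

Distinct flat cells share no edge. Hence (3.2) has rank at most $E-t_O$, where $t_O$ is the number of triangles in flat cells.

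**Step 3: the choice of $O$.** Take an edge $[z_i,z_j]$ of the unbounded face. It lies in at most one cell. If it lies in a cell $C$, put $O=-R_C^{-1}$. Otherwise take any orthogonal $O$ with $O(r_i-r_j)=-(p_i-p_j)$. In both cases $x_i=x_j$ and the edge lies in no flat cell, so the rank is at most $E-t_O-1$.

Take $O'$ with $\det O'=-\det O$. Then $t_O+t_{O'}=t$, and by (3.3) the two ranks add up to at most $4N-9$. One of them is at most $2N-5$. ∎

*Proof of Theorem 3.2 in dimension at most two.* Dimension zero is trivial. Let $Z=\{(x_i,u_i)\}_{1\le i\le N}$ be monotone. Suppose first that the $x_i$ lie on a line $D$ with unit direction $d$. By monotonicity, the points can be ordered so that both $\langle x_i,d\rangle$ and $\mu_i=\langle u_i,d\rangle$ are nondecreasing. Put
$$S_i=\big(N_{[0,(\mu_{i+1}-\mu_i)d]}+N_{\{x_i\}}^{-1}\big)^{-1},\qquad A=N_D+N_{\{\mu_1d\}}^{-1}+\sum_{i<N}S_i.$$
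The set $S_ix_j$ contains $(\mu_{i+1}-\mu_i)d$ if $i<j$, and it contains $0$ if $i\ge j$. Thus $A\in\mathcal P(\mathcal H)$ and $u_j\in\mu_jd+\{d\}^\perp\subset Ax_j$. This also settles dimension one.

In the plane we use induction on the number of pairs which are not tight. By Propositions 2.2 and 2.3 we may assume that $Z$ is reduced. We may also replace $Z$ by any $\Sigma^OZ$. If some $O$ makes the $x_i$ collinear, we are done. This is the case when $N\le2$. It is also the case when $Z$ is a clique, since then $r=Rp+\text{const}$ with $R$ orthogonal, and we can take $O=-R^{-1}$.

Otherwise, apply the map $\Sigma^O$ of Proposition 3.4, and let $q\ne0$ be the matrix of $Z$. For $v=(v_i)$ put $q^v_{ij}=\langle x_i-x_j,v_i-v_j\rangle$. Since the $x_i$ affinely span the plane, the kernel of $v\mapsto q^v$ is the three-dimensional space of infinitesimal rigid motions. Hence (3.2) has a solution $v$ for which $q^v$ is not a multiple of $q$.

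The nonnegative matrices in $\operatorname{span}\{q,q^v\}$ form a pointed two-dimensional cone. It contains $q$ in its relative interior, because $q^v$ vanishes wherever $q$ does. Write $q=q'+q''$, with $q'=\alpha q+\beta q^v$ and $q''$ on the two boundary rays. Each of them has strictly fewer nonzero entries than $q$.

Set $u_i'=\alpha u_i+\beta v_i$ and $u_i''=u_i-u_i'$. The families $(x_i,u_i')$ and $(x_i,u_i'')$ have matrices $q'$ and $q''$. By induction they are interpolated by $A',A''\in\mathcal P(\mathcal H)$, and $A'+A''$ interpolates $Z$. ∎

### 3.4 An obstruction in finite dimension at least three

Let $\mathcal H$ have an orthonormal basis $\epsilon_1,\dots,\epsilon_n$, with $n\ge3$. In $\mathcal H\times\mathcal H$ put
$$d_k=(\epsilon_k,0),\qquad d_{-k}=(0,-\epsilon_k),\qquad s=\sum_{k=1}^n(d_k+d_{-k}),$$
so that $Q(\sum\xi_kd_k)=-\sum_{k=1}^n\xi_k\xi_{-k}$. Let $I=\{\pm1,\dots,\pm(n-1)\}$. Our $8n-5$ points are
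$$\bar z_{i,0}=d_i,\quad \bar z_{i,1}=\frac{d_i+d_n}2,\quad \bar z_{i,2}=\frac{d_i}3,\quad \bar z_{i,3}=\frac{d_i+d_{-n}}2\qquad(i\in I),$$
$$\bar z_{\mathsf e}=2d_n-\frac sn,\qquad \bar z_{\mathsf f}=2d_{-n}-\frac sn,\qquad \bar z_{\mathsf w}=\frac{3s-4d_n-4d_{-n}}{9n-8}.\tag{3.4}$$
We write matrix entries as $q(\alpha;\beta)$. With $(\bar t_0,\bar t_1,\bar t_2,\bar t_3)=(1,\frac12,\frac13,\frac12)$, direct substitution shows that the matrix $\bar q$ of (3.4) is given by
$$\bar q(i,a;j,b)=\bar t_a\bar t_b\big(\mathbf 1_{j=-i}+\mathbf 1_{\{a,b\}=\{1,3\}}\big)$$
and by the following table.

| | $(i,0)$ | $(i,1)$ | $(i,2)$ | $(i,3)$ | $\mathsf e$ | $\mathsf f$ | $\mathsf w$ |
|---|---|---|---|---|---|---|---|
| $\mathsf e$ | $0$ | $0$ | $\frac2{3n}$ | $1$ | $0$ | $4$ | $0$ |
| $\mathsf f$ | $0$ | $1$ | $\frac2{3n}$ | $0$ | $4$ | $0$ | $0$ |
| $\mathsf w$ | $\frac2{9n-8}$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |

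In particular, (3.4) is monotone. In this subsection all families have the same index set as (3.4), and $\mathcal Q$ denotes the set of matrices of monotone families in $\mathcal H\times\mathcal H$.

The set $\mathcal Q$ is a closed cone. Indeed, for a fixed index $o$,
$$[z_\alpha-z_o,z_\beta-z_o]=q(\alpha;o)+q(\beta;o)-q(\alpha;\beta).\tag{3.5}$$
Since $[\cdot,\cdot]$ has signature $(n,n)$, a symmetric nonnegative $q$ with zero diagonal belongs to $\mathcal Q$ exactly when the matrix on the right of (3.5) has at most $n$ positive and at most $n$ negative eigenvalues. This condition is closed.

The main point is the following extremality property.

**Proposition 3.5.** *Suppose that $\bar q$ is a finite sum of matrices in $\mathcal Q$, each having the same zero entries as $\bar q$. Then each summand is a multiple of $\bar q$.*

*Proof.* We first describe an arbitrary $q\in\mathcal Q$ with the same zero entries as $\bar q$. Let $q$ be the matrix of $(x_\alpha,u_\alpha)$. In the space $\mathcal E=(\mathcal H\oplus\mathbb R)^2$, of dimension $2n+2$, set
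$$\hat z_\alpha=\big((x_\alpha,1),(-u_\alpha,\langle x_\alpha,u_\alpha\rangle)\big),\qquad\pi=\big((0,0),(0,1)\big).$$
Then
$$[\hat z_\alpha,\hat z_\beta]=q(\alpha;\beta),\qquad[\pi,\hat z_\alpha]=1,\qquad[\pi,\pi]=0.$$
In this proof orthogonality refers to $[\cdot,\cdot]$, and $y$ is *null* if $[y,y]=0$.

**Step 1: the zero entries force a product structure.** Put
$$w=\frac{\hat z_{\mathsf w}}{q(\mathsf w;1,0)},\qquad h_i=\frac{\hat z_{i,0}}{[w,\hat z_{i,0}]},\qquad\phi_i=[\pi,h_i].$$
Then $[w,h_i]=1$ and $\phi_1=1$. The only nonzero products among the $h_i$ are $\gamma_k=[h_k,h_{-k}]>0$, for $1\le k\le n-1$. So their orthogonal complement $W$ is nondegenerate and has dimension four. It contains $\hat z_{\mathsf e}$ and $\hat z_{\mathsf f}$.

For $a\in\{1,2,3\}$, the vector $\hat z_{i,a}$ is orthogonal to $h_j$ for $j\ne-i$ and has a positive product with $h_{-i}$. Therefore
$$\hat z_{i,a}=t_{i,a}(h_i+y_{i,a}),\qquad t_{i,a}>0,\quad y_{i,a}\in W.$$
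Here $y_{i,a}$ is null and $[w,y_{i,a}]=-1$. Put also $y_{i,0}=\hat z_{\mathsf e}$ and $y_{i,4}=\hat z_{\mathsf f}$.

Fix $a\in\{1,2,3\}$. The null vectors $y_{i,a-1}$ and $y_{i,a+1}$ have a nonzero product, and $y_{i,a}\ne0$ is orthogonal to both. These three vectors are thus independent, and their orthogonal complement in $W$ is the line through $y_{i,a}$. For $j\ne-i$, the zero entries of $q$ place $y_{j,a}$ on that line. Pairing with $w$ gives $y_{j,a}=y_{i,a}$. Since $n\ge3$, there is an index $j\ne\pm i$, and so also $y_{-i,a}=y_{i,a}$. Hence $y_{i,a}=v_a$ does not depend on $i$. Pairing with $\pi$, we obtain
$$\hat z_{i,a}=t_{i,a}(h_i+v_a),\qquad t_{i,a}=\frac1{\phi_i+[\pi,v_a]}.\tag{3.6}$$
This also holds for $a=0$, with $v_0=0$.

**Step 2: a hyperbolic basis.** Let $\kappa=[v_1,v_3]>0$. Choose $c,c'>0$ such that
$$g=c\hat z_{\mathsf e}-v_1\quad\text{and}\quad g'=c'\hat z_{\mathsf f}-v_3$$
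are orthogonal to both $v_1$ and $v_3$. The vectors $v_2,g,g'$ are null and lie in the nondegenerate plane $W\cap\{v_1,v_3\}^\perp$, which has only two null lines. Both $g$ and $g'$ have a positive product with $v_2$, so they are proportional. As $[w,g]=[w,g']=1$, they are equal. Put $\nu=[g,v_2]>0$.

The pairs $(h_k,h_{-k})$, $(v_1,v_3)$ and $(v_2,g)$ span mutually orthogonal hyperbolic planes whose sum is $\mathcal E$. Hence every null vector $y$ satisfies
$$\sum_{k=1}^{n-1}\frac{[y,h_k][y,h_{-k}]}{\gamma_k}+\frac{[y,v_1][y,v_3]}\kappa+\frac{[y,v_2][y,g]}\nu=0.\tag{3.7}$$
For $y=w$ this reads
$$\frac1\nu=\frac1\kappa+\sum_{k=1}^{n-1}\frac1{\gamma_k}.\tag{3.8}$$

**Step 3: three groups of linear forms.** Now let $q$ be one of the summands of $\bar q$. A linear form which vanishes at $\bar q$ and is nonnegative at every summand must vanish at every summand. We apply this successively to the left sides of (3.9), (3.10) and (3.11), all of which vanish at $\bar q$.

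First, for $j\ne\pm i$, (3.6) gives
$$q(i,1;i,3)+q(j,1;j,3)-q(i,1;j,3)-q(j,1;i,3)=\kappa\,t_{i,1}t_{j,1}t_{i,3}t_{j,3}(\phi_i-\phi_j)^2.\tag{3.9}$$
So in every summand all the $\phi_i$ equal $1$, and $t_{i,a}=t_a$ does not depend on $i$, with $t_0=1$.

Second, for $a\in\{1,2,3\}$ we now have
$$q(1,a;-1,a)-2\bar t_a\,q(1,0;-1,a)+\bar t_a^{\,2}\,q(1,0;-1,0)=\gamma_1(t_a-\bar t_a)^2.\tag{3.10}$$
So $t_a=\bar t_a$ in every summand, that is, $[\pi,v_1]=[\pi,v_3]=1$ and $[\pi,v_2]=2$. Taking $y=\pi$ in (3.7) and using (3.8), we get $[\pi,g]=-\frac12$. Consequently
$$\hat z_{\mathsf e}=2(g+v_1),\qquad\hat z_{\mathsf f}=2(g+v_3).$$

Third, it follows that
$$\sum_{k=1}^{n-1}q(k,0;-k,0)+4q(1,1;1,3)-\frac{3n^2}2q(\mathsf e;1,2)=\sum_{k=1}^{n-1}\gamma_k+\kappa-n^2\nu.\tag{3.11}$$
By (3.8) and the inequality between arithmetic and harmonic means, this is nonnegative. It vanishes only if $\kappa$ and all the $\gamma_k$ have a common value $\gamma$, and then $\nu=\gamma/n$.

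Expansion in the hyperbolic basis now gives $[\pi,w]=(9n-8)/(2\gamma)$, and $\hat z_{\mathsf w}=w/[\pi,w]$. All the vectors $\hat z_\alpha$ are thus known in this basis, and their products give $q=\gamma\bar q$. ∎

A set is *3-cyclically monotone* if
$$\langle x_1-x_2,u_1\rangle+\langle x_2-x_3,u_2\rangle+\langle x_3-x_1,u_3\rangle\ge0$$
for any three of its points. Graphs of subdifferentials have this property.

**Proposition 3.6.** *The matrix $\bar q$ is not a limit of matrices of 3-cyclically monotone families.*

*Proof.* Let $\omega((x,u),(y,v))=\langle x,v\rangle-\langle y,u\rangle$. The cyclic inequality, taken in both orientations, is equivalent to
$$|\omega(z_\beta-z_\alpha,z_\eta-z_\alpha)|\le q(\alpha;\beta)+q(\beta;\eta)+q(\eta;\alpha).\tag{3.12}$$
Suppose that families $z^k$ satisfy (3.12) and that their matrices tend to $\bar q$. The points (3.4) affinely span $\mathcal H\times\mathcal H$. Choose an affine basis among them, with origin $\bar z_o$, and let $L_k$ be the linear map sending $\bar z_\alpha-\bar z_o$ to $z^k_\alpha-z^k_o$ for the indices $\alpha$ of this basis.

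By (3.5), $[L_k\cdot,L_k\cdot]\to[\cdot,\cdot]$. Hence $|\det L_k|\to1$ and, again by (3.5),
$$L_k^{-1}(z^k_\alpha-z^k_o)\to\bar z_\alpha-\bar z_o\qquad\text{for every }\alpha.$$
By (3.12), the forms $\omega(L_k\cdot,L_k\cdot)$ are bounded. Any cluster point $\bar\omega$ is a nondegenerate skew form, and
$$\bar\omega(\bar z_\beta-\bar z_\alpha,\bar z_\eta-\bar z_\alpha)=0$$
whenever the three points form a clique.

Let $\lambda=\bar\omega(d_1-d_{-1},\cdot)$. Suppose that $\bar z_\alpha,\bar z_\beta$ form a clique with $\bar z_{1,0}=d_1$ and also with $\bar z_{-1,0}=d_{-1}$. Subtracting the two identities gives $\lambda(\bar z_\alpha)=\lambda(\bar z_\beta)$. For $j\in I\setminus\{\pm1\}$ this yields
$$\lambda(\bar z_{j,0})=\lambda(\bar z_{j,1})=\lambda(\bar z_{j,2})=\lambda(\bar z_{j,3})=\lambda(\bar z_{\mathsf e}).$$
From (3.4) we deduce in turn that $\lambda(d_j)=0$, $\lambda(d_{\pm n})=0$ and $\lambda(d_1+d_{-1})=0$. Skewness gives $\lambda(d_1-d_{-1})=0$. So $\lambda=0$, which contradicts nondegeneracy. ∎

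These two propositions yield an obstruction which does not depend on the length of an expression.

**Theorem 3.7.** *There is a relatively open subset $\mathcal O$ of $\mathcal Q$, containing all positive multiples of $\bar q$, with the following property. Let $\mathcal N$ be the class of monotone operators on $\mathcal H$ whose graphs contain no family with matrix in $\mathcal O$. Then:*

1. *$\mathcal N$ contains every 3-cyclically monotone operator.*
2. *$\mathcal N$ is stable under sums, partial inverses, positive multiples, graph limits, and the maps $A\mapsto L^*A(L\,\cdot+b)$, where $L\colon\mathcal H\to\mathcal H$ is linear and $b\in\mathcal H$.*

*In particular, $\mathcal S(\mathcal H)\subset\mathcal N$.*

*Proof.* Let $\sigma(q)$ be the sum of the entries of $q$ divided by the sum of the entries of $\bar q$. For $q\in\mathcal Q\setminus\{0\}$ put
$$\rho(q)=\|q/\sigma(q)-\bar q\|_\infty,$$
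where the norm is the largest absolute value of an entry. Choose $\delta>0$ smaller than every positive entry of $\bar q$. By Proposition 3.6 and scaling, we may also require that $\rho(q)>\delta$ for every nonzero matrix $q$ of a 3-cyclically monotone family.

The set $K=\{q\in\mathcal Q:\sigma(q)=1,\ \rho(q)=\delta\}$ is compact. Suppose that $\bar q$ is a convex combination, with positive weights, of elements of $K$. These elements vanish where $\bar q$ does, by nonnegativity, and they are positive elsewhere, by the choice of $\delta$. Proposition 3.5 then makes them equal to $\bar q$, which is absurd.

So $\bar q$ can be strictly separated from the compact set $\operatorname{conv}K$. Subtracting a multiple of $\sigma$, we obtain a linear form $\Phi$ with $\Phi(\bar q)<0$ and $\Phi>0$ on $K$. Set
$$\mathcal O=\{q\in\mathcal Q:\Phi(q)<0,\ \rho(q)<\delta\}.$$

(1) holds by the choice of $\delta$.

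(2): A family in the graph of $A_V$, of $L^*A(L\cdot+b)$, or of a positive multiple of $A$ has, up to a positive factor, the matrix of a family in the graph of $A$. Stability under graph limits holds because $\mathcal O$ is relatively open.

Finally, let $A',A''$ be monotone, and suppose that a family $(x_\alpha,u'_\alpha+u''_\alpha)$, with $u'_\alpha\in A'x_\alpha$ and $u''_\alpha\in A''x_\alpha$, has matrix $q\in\mathcal O$. Then $q=q'+q''$, where $q'$ and $q''$ are the matrices of $(x_\alpha,u'_\alpha)$ and $(x_\alpha,u''_\alpha)$. One of them, say $q'$, satisfies $\Phi(q')<0$.

For $\tau\in[0,1]$, the family $(x_\alpha,u'_\alpha+\tau u''_\alpha)$ has matrix $q_\tau=(1-\tau)q'+\tau q$. Thus $q_\tau\in\mathcal Q$ and $\Phi(q_\tau)<0$, so $q_\tau\ne0$ and $\rho(q_\tau)\ne\delta$. Since $\rho(q_1)<\delta$, continuity gives $\rho(q_0)<\delta$. Hence $q'\in\mathcal O$ and $A'\notin\mathcal N$. ∎

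*Proof of Theorem 3.2(2).* By Theorem 3.7, $\mathcal N\cap\mathcal M(\mathcal H)$ is closed and contains $\mathcal S(\mathcal H)\cap\mathcal M(\mathcal H)$. We show that its complement is dense.

Let $A\in\mathcal M(\mathcal H)$, let $p_0,p_1,\dots,p_m$ be distinct, and let $0<\theta<1$. The points
$$y_l=\tfrac12(p_l+\theta R_Ap_l,\;p_l-\theta R_Ap_l)$$
satisfy $Q(y_l-y_{l'})>0$ for $l\ne l'$. So for small $\tau>0$, the points $y_1,\dots,y_m$ together with the points $y_0+\tau\bar z_\alpha$ form a monotone set. Let $B$ be a maximally monotone extension of it. Then $B\notin\mathcal N$, because $\tau^2\bar q\in\mathcal O$. For $1\le l\le m$ we have $J_Bp_l=\frac12(p_l+\theta R_Ap_l)$, which tends to $J_Ap_l$ as $\theta\uparrow1$. ∎

**Remark 3.8.** Step 1 of Proposition 3.5 shows where the dimension enters. It needs an index $j\ne\pm i$, which does not exist in the plane. It also needs $\dim W=4$, which fails once a variable is added.

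## 4. Applications

We first determine how many auxiliary variables a composite model requires, and then turn to games.

### 4.1 Composite Representations

**Corollary 4.1.** *Let $\mathcal H=\mathbb R^n$.*

1. *Let $A\in\mathcal M(\mathcal H)$ and $R,\varepsilon>0$. There is a maximally monotone operator $\tilde A=L^*M_m(L\cdot+e)$, given by a chain (3.1) of $m\le(1+2R/\varepsilon)^n$ partial sums in $\mathbb R^{n+1}$, such that $\|J_{\tilde A}p-J_Ap\|\le\varepsilon$ whenever $\|p\|\le R$.*
2. *If $n\ge3$ and $k\le n$, the maximally monotone operators $L^*M(L\cdot+b)$, with $M\in\mathcal S(\mathbb R^k)$, $L\colon\mathcal H\to\mathbb R^k$ linear and $b\in\mathbb R^k$, are nowhere dense in $\mathcal M(\mathcal H)$.*

*Proof.* (1): Choose an $\varepsilon$-net $p_1,\dots,p_m$ of the ball with $m\le(1+2R/\varepsilon)^n$, and apply Theorem 3.3 to the points $(J_Ap_l,\,p_l-J_Ap_l)$. The map $J_{\tilde A}-J_A=\frac12(R_{\tilde A}-R_A)$ is nonexpansive and vanishes on the net.

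(2): Regard $\mathbb R^k$ as a subspace of $\mathcal H$ and replace $M$ by $M\oplus0\in\mathcal S(\mathcal H)$. By Theorem 3.7 these operators belong to $\mathcal N\cap\mathcal M(\mathcal H)$, which was shown to be nowhere dense. ∎

### 4.2 Zero-Sum Games

Let $V$ be a subspace of $\mathbb R^n$ and let $\varphi$ be a finite convex–concave function on $V\times V^\perp$. The operator $\partial_1\varphi\times\partial_2(-\varphi)$ of the associated zero-sum game equals $(\partial f)_V$, where the convex function $f$ is a partial conjugate of $\varphi$ [13]. So $\mathcal S(\mathbb R^n)$ contains all nested partial sums of game operators and normal cones, even when each game divides the space between its players in a different way. Such expressions miss some very regular operators.

**Corollary 4.2.** *Let $n\ge3$. There exist a strongly monotone, Lipschitz continuous operator $B\colon\mathbb R^n\to\mathbb R^n$ of class $C^\infty$, points $x_1,\dots,x_{8n-5}$, and $\varepsilon>0$ such that every $A\in\mathcal S(\mathbb R^n)$ satisfies*
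$$\max_l\ \operatorname{dist}\big((x_l,Bx_l),\operatorname{gra}A\big)\ge\varepsilon.$$

*Proof.* Let $\bar A$ be a maximally monotone extension of (3.4). Set $T=\theta\,(R_{\bar A}*\psi)$, where $0<\theta<1$ and $\psi$ is a mollifier. Then $T$ is smooth and $\theta$-Lipschitz. Hence $B=(\mathrm{Id}-T)\circ(\mathrm{Id}+T)^{-1}(2\,\cdot)/2$, the operator with $R_B=T$, is smooth and Lipschitz continuous. It is strongly monotone by (2.1).

If $\theta$ is close to $1$ and $\psi$ has small support, the graph of $B$ contains a family as close to (3.4) as we wish, and hence one whose matrix lies in $\mathcal O$. Every monotone family sufficiently close to that one also has its matrix in $\mathcal O$. The result follows from $\mathcal S(\mathbb R^n)\subset\mathcal N$. ∎

## 5. Conclusions

Sums and partial inverses of convex subdifferentials approximate every maximally monotone operator exactly when the space has dimension at most two or is infinite-dimensional. In the other dimensions, a finite monotone set obstructs all such expressions at once. A single auxiliary variable restores density, through an explicit chain of partial sums. The obstruction uses compactness and gives no numerical value for $\varepsilon$ in Corollary 4.2. The planar construction may produce expressions of exponential length, and we do not know whether polynomial length suffices there.

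## References

1. E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proc. Sympos. Pure Math.* 18, Part 1 (1970), 1–9.
2. J. Borwein and H. Wiersma, Asplund decomposition of monotone operators, *SIAM J. Optim.* 18 (2007), 946–960.
3. U. Brehm, Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$, *J. Geom.* 16 (1981), 187–193.
4. L. M. Briceño-Arias, Forward–partial inverse–forward splitting for solving monotone inclusions, *J. Optim. Theory Appl.* 166 (2015), 391–413.
5. T. Chaffey and R. Sepulchre, Monotone one-port circuits, arXiv:2111.15407.
6. L. O. Chua and Y.-F. Lam, *Interconnection, decomposition, and synthesis of nonlinear n-ports*, Memorandum UCB/ERL M379, University of California, Berkeley, 1973.
7. R. J. Duffin and G. E. Trapp, Hybrid addition of matrices: a network theory concept, *Applicable Anal.* 2 (1972), 241–254.
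8. T. Furuya, Y. Korolev and T. Yaguchi, Approximation of maximally monotone operators: a graph convergence perspective, arXiv:2605.12301.
9. N. Ghoussoub, A variational theory for monotone vector fields, *J. Fixed Point Theory Appl.* 4 (2008), 107–135.
10. E. Krauss, Maximal monotone operators and saddle functions I, *Z. Anal. Anwend.* 5 (1986), 333–346.
11. X. Li, R. T. Rockafellar and D. Sun, Maximal monotonicity of piecewise polyhedral mappings, arXiv:2607.07358.
12. D. Murari, T. Furuya and C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.
13. R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math.* 18, Part 1 (1970), 241–250.
14. G. Rote, F. Santos and I. Streinu, Expansive motions and the polytope of pointed pseudo-triangulations, arXiv:math/0206027.
15. H. Shugart, Acyclic monotone operators are not closed under addition, arXiv:2604.22570.
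16. J. E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.* 10 (1983), 247–265.
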